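# Uniformly Stable Assignment Probabilities Can Force Nearly Linear Regret in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively weighted estimators give confidence intervals for policy values from contextual bandit data. The central limit theorems of Zhan, Hadad, Hirshberg and Athey (2021) require the assignment probabilities to stabilize uniformly over contexts. Related stability conditions can be enforced at a polylogarithmic cost in regret. We show that this one can prevent learning at any prescribed rate.

For every sequence $b_T\to\infty$, we construct a two-armed model with discrete contexts in which regret $b_T+1$ is attainable. Yet every algorithm, on almost every instance, either violates the condition or has regret above $T/b_T$ infinitely often. In a finite version of the model we find the trade-off between regret and stability with its exact constant. Until a sharp threshold in time, the best way to stabilize an algorithm is to replace its decisions by coin flips. Finally, we show that for non-contextual weighting an averaged condition suffices, and that it costs nothing in the order of regret in our model.

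## 1 Introduction

Data from a contextual bandit are often reused to evaluate policies that were never deployed. This is difficult because the assignment probabilities depend on earlier outcomes and may drift toward zero. Building on Luedtke and van der Laan (2016) and Hadad et al. (2021), Zhan et al. (2021) address the difficulty by reweighting doubly robust scores, and prove two central limit theorems. Both assume that the inverse assignment probabilities are asymptotically equivalent to their expectations, uniformly over contexts. We call this *uniform stability*.

The experimenter chooses the algorithm, so one may hope to guarantee uniform stability by design. Zhan et al. point to algorithms for which they state that it holds, and they ask whether their conditions can be weakened. We ask how much regret the condition forces on the best algorithm that satisfies it. Our answer rests on a classification problem with bandit feedback, like those in their experiments.

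**Example 1.** Fix an integer $m\ge32$, let $k=m^6$, and let $\theta\in\{\pm1\}^k$ be unknown. Each individual has a hidden type $Z$, uniform on $\{\pm1\}$. Given $Z$, the context $X\in\{\pm1\}^k$ has independent coordinates with means $Z\theta_i/m$. The outcome under treatment $w\in\{\pm1\}$ is $\mathbb I\{w=Z\}+\varepsilon$, where $\varepsilon$ is independent and uniform on $[-1/4,1/4]$.

This problem is very easy. One observation is enough to classify later individuals almost perfectly, and the total regret can be kept below $1$ forever. However, an algorithm whose assignment probabilities are uniformly close to their expectations does essentially no better than a coin flip for about $2m^2\log m$ rounds. Theorem 1 proves this with matching upper and lower bounds.

Theorem 2 combines copies of the example into one fixed model. There, the asymptotic condition of Zhan et al. raises the regret from nearly constant to nearly linear. Theorem 3 gives a weaker condition that avoids this loss.

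Earlier work on the cost of stability concerns pull counts or design matrices, following Lai and Wei (1982), and finds the cost to be small. Praharaj and Khamaru (2025) give a stable linear contextual bandit algorithm whose regret is optimal up to logarithms. For multi-armed bandits, Halder et al. (2026) show that stability rules out $O(\sqrt T)$ regret but can be achieved with a polylogarithmic loss. Chen and Lu (2026) and Wang et al. (2026) show that regret times the standard deviation of the pull counts has optimal order $T^{3/2}$, up to logarithms. Making that deviation $o(T)$ is therefore cheap as well.

Uniform stability also resembles replicability. Requiring two runs to return identical outputs can make learning impossible (Bun et al., 2023), but those lower bounds do not cover randomized policies that need only be close. Hopkins et al. (2025) show that any learner can be made replicable at each fixed test point at polynomial cost. Our result shows that no general conversion achieves closeness at all test points at once.

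Example 1 is the Bernoulli model of Schmidt et al. (2018), who observed that it can be learned from one sample. From their lower bounds on adversarial robustness we borrow the idea of moving a test point against the learner's estimate of $\theta$. The new step is to do so while leaving the distribution of the test point exactly unchanged. Combining problems of increasing difficulty to obtain arbitrarily slow rates is a classical device (Devroye, 1982).

## 2 Setting

We follow the notation of Zhan et al. At time $t$, an individual with context $X_t$ and potential outcomes $(Y_t(w))_w$ receives a treatment $W_t$, and we observe $Y_t=Y_t(W_t)$. The history $H_t$ contains the observations through time $t$ and any random seed of the algorithm. We write
$$e_t(x,w)=\mathbb P(W_t=w\mid X_t=x,H_{t-1}),\qquad \mu(x,w)=\mathbb E[Y_t(w)\mid X_t=x].$$

**Assumption 1.**

(a) The individuals $(X_t,(Y_t(w))_w)$ are identically distributed, and each is independent of the earlier individuals and of $H_{t-1}$.

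(b) $W_t$ is independent of $(Y_t(w))_w$ given $X_t$ and $H_{t-1}$.

An algorithm is any sequence of measurable maps from histories to assignment probabilities. It may know everything about the model except $\theta$. Its regret is
$$R_T=\sum_{t=1}^T\mathbb E\Big[\max_w\mu(X_t,w)-\mu(X_t,W_t)\Big].$$
It is *uniformly stable* on an instance if its assignment probabilities are positive and
$$D_t:=\sup_{x,w}\left|\frac{e_t^{-1}(x,w)}{\mathbb E[e_t^{-1}(x,w)]}-1\right|\longrightarrow0\quad\text{a.s.}\tag{S}$$
This is condition (8) in Theorem 1 of Zhan et al. Condition (12) in their Theorem 2 includes the same statement for the reciprocal ratio, so it implies (S).

Until Section 6, the context space is countable and the treatments are $\pm1$. We identify a policy with its probability of assigning $+1$, and write $e_t(x)=e_t(x,+1)$ and $\bar e_T=T^{-1}\sum_{t\le T}e_t$. The *instability* of a random policy $f$ is
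$$\Delta(f)=\mathbb E\,\sup_x\big|f(x)-\mathbb E f(x)\big|\in[0,1].$$
Our lower bounds use (S) only through the following consequence, proved in Appendix A.1.

**Proposition 1 (Additive stability).** *Condition (S) implies $\Delta(e_t)\to0$ and $\Delta(\bar e_T)\to0$.*

When discussing $\Delta$ we allow probabilities equal to $0$ or $1$. Mixing in a coin flip with probability $2^{-t}$ makes them positive. In our models this adds at most $1$ to the regret and does not increase $\Delta(e_t)$.

We set $\operatorname{sign}(0)=1$ and apply the sign function to vectors coordinatewise. We will often use Hoeffding's inequality: a sum of $n$ independent random signs falls $a$ or more below its mean with probability at most $e^{-a^2/(2n)}$.

## 3 Coupling a context with the history

Consider Example 1. Let $L(f)$ be the probability that a treatment drawn from $f$ for a new, independent individual differs from that individual's type. The log-odds of $Z=1$ given $X=x$ are a positive multiple of $\langle\theta,x\rangle$, so the optimal treatment is $w^*(x)=\operatorname{sign}\langle\theta,x\rangle$. Its error $L^*$ is at most $e^{-k/(2m^2)}=e^{-m^4/2}$, and
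$$R_T=\sum_{t=1}^T\big(L(e_t)-L^*\big)=T\big(L(\bar e_T)-L^*\big).\tag1$$
Define
$$n_-=(m^2-1)\Big(\sqrt{2\log(m/4)}-1\Big)^2 .$$
Then $m^2\le n_-\le2m^2\log m$ for $m\ge32$, and $n_-\sim2m^2\log m$ as $m\to\infty$.

**Proposition 2 (Error and instability).** *In Example 1, let $f$ be any policy computed from $n\le n_-$ independent labeled individuals $(Z_s,X_s)$ and from auxiliary randomness independent of them and of $\theta$. Then*
$$2^{-k}\sum_{\theta}\big[\,2L(f)+\Delta(f)\,\big]\ge1.$$

The proof, in Appendix A.2, constructs an individual whose context depends on the sample. Given $\theta$, this individual is an ordinary draw from the population, so an accurate average policy $\mathbb Ef$ treats them correctly. Given the sample, the context has exactly the distribution of a context of the opposite type, so an accurate realized policy $f$ treats them incorrectly. The two policies must therefore differ at this context.

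**Remark 1.** Discarding atypical contexts does not help. Suppose the supremum in $\Delta$ is restricted to a nonrandom set of probability at least $1-\gamma$, which may depend on $\theta$. The same proof gives the lower bound $1-\gamma$.

**Remark 2.** Sharing randomness does not help either. Let $f,f'$ come from two runs with independent samples and a common seed. Applying Proposition 2 conditionally on the seed, and then Jensen's inequality, gives $\mathbb E\|f-f'\|_\infty\ge1-2L(f)$ on average over $\theta$.

## 4 Finite context spaces

Let $R_T^*(\delta)$ be the infimum of $\max_\theta R_T$ in Example 1 over algorithms that satisfy $\Delta(e_t)\le\delta$ for all $t\le T$ and all $\theta$. At $\delta=1$ there is no constraint.

Any algorithm can be made to meet the constraint by following it with probability $\delta$ and flipping a coin otherwise. The next theorem shows that this crude method is optimal until a sharp threshold.

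**Theorem 1.** *In Example 1, $R_T^*(1)\le1$ for every $T$. For $\delta\in(0,1]$ and $n_+=\lceil2m^2\log(4m/\delta)\rceil$,*
$$\frac{1-\delta}{2}\min\{T,n_-\}-1\;\le\;R_T^*(\delta)\;\le\;\frac{1-\delta}{2}\min\{T,n_+\}+1+2m^2\,\mathbb I\{T>n_+\}.$$
*In particular, $|R_T^*(\delta)-(1-\delta)T/2|\le1$ for all $T\le n_-$. For fixed $\delta\in(0,1)$, as $m,T\to\infty$,*
$$R_T^*(\delta)\sim\frac{1-\delta}{2}\,\min\{T,\;2m^2\log m\}.$$

The proof is in Appendix B. Since $m$ is arbitrary, the minimax regret under a stability constraint cannot be bounded by any function of the unconstrained minimax regret. This is true even for the very weak constraint $\delta=0.99$.

## 5 Countable context spaces

Condition (S) is asymptotic and carries no rate. In Example 1, an algorithm could be unstable early on and stabilize once it has learned $\theta$. To rule this out, we use a population in which some group always remains too hard to learn stably.

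Fix positive probabilities $(p_j)_{j\ge1}$ summing to one and integers $m_j\ge32$. An individual belongs to group $J=j$ with probability $p_j$, and is then drawn from Example 1 with parameters $m_j$ and $\theta^{(j)}$. The context consists of $J$ and the sign vector. The context space is thus discrete, as in Theorem 2 of Zhan et al., and every context has positive probability.

An instance is a sequence $\theta=(\theta^{(j)})_{j\ge1}$. Below, "almost every" refers to the measure under which all its signs are independent and uniform.

**Theorem 2.** *For every positive sequence $b_T\to\infty$, there are $(p_j)$ and $(m_j)$ for which the following statements hold.*

*(a) Some algorithm has $R_T\le b_T+1$ for all $\theta$ and all large $T$.*

*(b) For every algorithm and almost every $\theta$,*
$$\limsup_{T\to\infty}\frac{R_T}{T/b_T}=\infty\qquad\text{or}\qquad\limsup_{T\to\infty}\Delta(\bar e_T)=1 .$$
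*In particular, the first alternative holds for almost every $\theta$ at which the algorithm satisfies (S).*

*(c) Some algorithm satisfies (S) and has $R_T=o(T)$ for every $\theta$.*

The proof is in Appendix C. Part (b) assumes no uniformity over instances, and the instability it finds is the largest possible. Part (c) shows that "nearly linear" cannot be strengthened to "linear."

For example, take $b_T=\log(T+1)$, so that logarithmic regret is attainable. Any algorithm with regret $O(T^{1-c})$ for some $c>0$ then violates the hypotheses of both central limit theorems of Zhan et al. on almost every instance.

The lower bounds in Theorems 1 and 2 allow the algorithm to see past types. They therefore hold for any independent noise distribution, including the Gaussian noise in the experiments of Zhan et al.

## 6 Average stability

The loss comes from the supremum over contexts, which non-contextual weighting does not need. In this section we allow any finite number of treatments and any context distribution $P$.

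For a target policy $\pi$ with value $Q=\mathbb E\sum_w\pi(X_t,w)\mu(X_t,w)$, define
$$\widehat\Gamma_t=\sum_w\pi(X_t,w)\Big(\hat\mu_t(X_t,w)+\frac{\mathbb I\{W_t=w\}}{e_t(X_t,w)}\big(Y_t-\hat\mu_t(X_t,w)\big)\Big),\qquad v_t=\int\sum_w\frac{\pi^2(x,w)}{e_t(x,w)}\,dP(x).$$
The non-contextual `StableVar` estimator of Zhan et al. uses the weights $h_t=v_t^{-1/2}$:
$$\widehat Q_T=\frac{\sum_th_t\widehat\Gamma_t}{\sum_th_t},\qquad\widehat V_T=\frac{\sum_th_t^2(\widehat\Gamma_t-\widehat Q_T)^2}{(\sum_th_t)^2}.$$
We keep their regularity conditions.

**Assumption 2.**

(a) The conditional variances of the outcomes are uniformly bounded away from zero, and their conditional fourth moments are uniformly bounded.

(b) $e_t(x,w)\ge ct^{-\alpha}$ for some $c>0$ and $\alpha\in[0,1/2)$.

(c) The regressions $\hat\mu_t$ are $H_{t-1}$-measurable and uniformly bounded. They converge almost surely in sup-norm to a nonrandom function $\mu_\infty$.

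We replace (S) by
$$\frac{1}{\mathbb Ev_t}\,\mathbb E\int\sum_w\pi^2(x,w)\,\Big|e_t^{-1}(x,w)-\mathbb E[e_t^{-1}(x,w)]\Big|\,dP(x)\longrightarrow0.\tag{A}$$

**Theorem 3.** *(a) Under Assumptions 1 and 2, condition (S) implies (A), and (A) implies*
$$(\widehat Q_T-Q)/\widehat V_T^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

*(b) In the model of Theorem 2, for each $\alpha\in(0,1/2)$, some algorithm satisfies Assumption 2(b) and (A) for every $\theta$ and $\pi$, and has $R_T=O(T^{1-\alpha})$.*

The proof is in Appendix D. Part (a) follows the martingale argument of Zhan et al. In our model, Assumption 2(b) alone forces regret of order $T^{1-\alpha}$. Adding (A) leaves this order unchanged, whereas adding (S) makes the regret nearly linear.

## 7 Discussion

Uniform stability cannot in general be guaranteed by designing a better bandit algorithm without giving up every rate of learning. Results that assume it can extend to all learnable problems only if the assumption is weakened.

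Our lower bounds concern this assumption and do not say that inference is impossible. Theorem 3 gives one valid procedure, and Bibaut et al. (2021) obtain asymptotic normality by weighting with estimated conditional variances. Theorem 3 does not cover contextual weights, which evaluate each policy at contexts it was trained on. Our construction also uses high-dimensional contexts whose distribution depends on $\theta$, so it does not rule out a small cost in low-dimensional models.

## Appendix A. Proofs of the propositions

### A.1 Proof of Proposition 1

For any nonrandom $g$ we have $\|\mathbb Ef-g\|_\infty\le\mathbb E\|f-g\|_\infty$, and hence
$$\Delta(f)\le2\,\mathbb E\|f-g\|_\infty.\tag2$$
Take $g_t(x)=1/\mathbb E[e_t^{-1}(x)]\in[0,1]$. Then $|e_t-g_t|=e_t\,|1-g_t/e_t|\le\min\{1,D_t\}$. Bounded convergence gives $\Delta(e_t)\to0$. The triangle inequality gives $\Delta(\bar e_T)\le T^{-1}\sum_{t\le T}\Delta(e_t)\to0$. ∎

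### A.2 Proof of Proposition 2

Let $\theta$ be uniform on $\{\pm1\}^k$. In this proof, expectations also average over $\theta$.

Put $O_i=(Z_sX_{s,i})_{s\le n}$. Given $\theta$, the entries of $O_i$ are independent signs with mean $\theta_i/m$. The pairs $(\theta_i,O_i)$ are independent and identically distributed across $i$, and they are independent of the types and the auxiliary randomness. Let $\mathcal D$ consist of all the $O_i$, the types and the auxiliary randomness. Then $f$ is a function of $\mathcal D$.

Define
$$\eta_i=\mathbb E[\theta_i\mid O_i],\qquad\kappa=\mathbb E\eta_i^2 .$$
By sign symmetry, $\mathbb E[\eta_i\mid\theta_i]$ is a multiple of $\theta_i$. The multiplier is $\mathbb E[\eta_i\theta_i]=\kappa$, so
$$\mathbb E[\eta_i\mid\theta_i]=\kappa\theta_i.\tag3$$

*Step I: $1-\kappa\ge4/m$.* Let $\lambda=\operatorname{artanh}(1/m)$, and let $S$ be the sum of the entries of $O_i$. Write $\mathbb E_0$ for expectation under the uniform law on $\{\pm1\}^n$. Relative to that law, $O_i$ has conditional density $(1-m^{-2})^{n/2}e^{\lambda\theta_iS}$ given $\theta_i$.

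It follows that $\eta_i=\tanh(\lambda S)$ and that the marginal density is $(1-m^{-2})^{n/2}\cosh(\lambda S)$. Therefore
$$1-\kappa=(1-m^{-2})^{n/2}\,\mathbb E_0\frac1{\cosh(\lambda S)}\ge(1-m^{-2})^{n/2}e^{-\lambda\sqrt n}.$$
The inequality uses $\cosh u\le e^{|u|}$, Jensen's inequality, and $\mathbb E_0|S|\le\sqrt n$.

We have $-\log(1-m^{-2})\le(m^2-1)^{-1}$ and $\lambda\le\sinh\lambda=(m^2-1)^{-1/2}$. With $y=\sqrt{n/(m^2-1)}$, this gives
$$1-\kappa\ge e^{-y^2/2-y}\ge e^{-(y+1)^2/2}\ge4/m,$$
where the last step uses $n\le n_-$.

*Step II: the coupling.* Set
$$\rho_i=\frac{(1+\kappa)\theta_i-2\eta_i}{m(1-\kappa)}.$$
Step I shows that $|\rho_i|\le1$. Given $(\theta,\mathcal D)$, draw two sign vectors, each with independent coordinates: $U$ with means $\theta_i/m$, and $U^*$ with means $\rho_i$. We claim that
$$(\theta,U^*)\overset d=(\theta,U)\qquad\text{and}\qquad(\mathcal D,U^*)\overset d=(\mathcal D,-U).\tag4$$
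To see this, write
$$\mathbb P(U^*=u\mid\theta,\mathcal D)=\prod_{i=1}^k\frac{1+u_i\rho_i}2 .$$
The $i$th factor depends only on $(\theta_i,O_i)$. The factors are therefore independent given $\theta$, and they are also independent given $\mathcal D$. By (3) and the definition of $\eta_i$,
$$\mathbb E[\rho_i\mid\theta]=\frac{(1+\kappa-2\kappa)\theta_i}{m(1-\kappa)}=\frac{\theta_i}m,\qquad\mathbb E[\rho_i\mid\mathcal D]=\frac{(1+\kappa-2)\eta_i}{m(1-\kappa)}=-\frac{\eta_i}m .$$
The first identity proves the first claim in (4). By the same factorization, the coordinates of $U$ are independent given $\mathcal D$, with means $\eta_i/m$. The second identity therefore proves the second claim.

*Step III: comparing the two policies.* Let $Z$ be an independent uniform sign, so that $(Z,ZU)$ is a new individual. Put $f_\theta(x)=\mathbb E[f(x)\mid\theta]$ and $a=\mathbb E[Zf(ZU)]$. The average of $L(f)$ over $\theta$ is $1/2-a$.

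Given $\theta$, the policy $f$ is independent of $(Z,U)$. This and the first claim in (4) give
$$a=\mathbb E[Zf_\theta(ZU)]=\mathbb E[Zf_\theta(ZU^*)].$$
The second claim and the symmetry of $Z$ give
$$\mathbb E[Zf(ZU^*)]=\mathbb E[Zf(-ZU)]=-a.$$
Subtracting,
$$2a=\mathbb E\big[Z\,(f_\theta-f)(ZU^*)\big]\le\mathbb E\|f-f_\theta\|_\infty.\tag5$$
The right side is the average of $\Delta(f)$ over $\theta$, which proves the proposition.

For Remark 1, note that given $\theta$, the vector $ZU^*$ has the law of a context. It therefore leaves the restricted set with probability at most $\gamma$, and this event contributes at most $\gamma$ to (5). ∎

## Appendix B. Proof of Theorem 1

### B.1 Lower bound

The policy $e_t$ is a function of $t-1$ labeled individuals, the outcome noise and the algorithm's randomization. For $t\le\lfloor n_-\rfloor+1$, Proposition 2 shows that $L(e_t)\ge(1-\delta)/2$ on average over $\theta$.

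Now sum the terms of (1) over these rounds. The remaining terms are nonnegative, and $(n_-+1)L^*\le1$. This gives the lower bound for the average over $\theta$, and hence for the maximum.

### B.2 An algorithm with regret at most one

Each observation reveals the type: $Z_t=W_t$ if $Y_t>1/2$, and $Z_t=-W_t$ otherwise. After $n$ observations, let $\hat\theta_n=\operatorname{sign}\sum_{s\le n}Z_sX_s$. Each coordinate of $\hat\theta_n$ is wrong with probability at most
$$q_n=e^{-n/(2m^2)}.$$
Assign the treatment
$$\hat w_n(x)=\begin{cases}+1,&n=0,\\ \operatorname{sign}\langle Z_1X_1,x\rangle,&1\le n<k,\\ \operatorname{sign}\langle\hat\theta_n,x\rangle,&n\ge k.\end{cases}$$

For a new individual $(Z,X)$, the variable $Z\langle Z_1X_1,X\rangle$ is a sum of $k$ independent signs, each with mean $m^{-2}$. It is nonpositive with probability at most $e^{-k/(2m^4)}=e^{-m^2/2}$. Hence $r_n:=\mathbb P(\hat w_n(X)\ne w^*(X))$ satisfies
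$$r_n\le e^{-m^2/2}+e^{-m^4/2}\quad(1\le n<k),\qquad r_n\le kq_n\quad(n\ge k).$$
We have $\sum_{i\ge0}q_i\le2m^2+1$ and $q_k=e^{-m^4/2}$, and $(n+1)q_n$ decreases for $n\ge k$. Since $m\ge32$, it follows that
$$\sum_{n\ge1}r_n\le\tfrac12,\qquad r_n\le\frac1{n+1}\quad\text{for all }n\ge0.\tag6$$
The first round has regret at most $1/2$. The round after $n\ge1$ observations has regret at most $r_n$. The total regret is therefore at most $1$.

### B.3 A matching stable algorithm

Write $n=t-1$. The algorithm has three phases.

*Phase I: $n<n_+$.* Use $e_t=(1+\delta\hat w_n)/2$. Its values lie in a fixed interval of length $\delta$, so $\Delta(e_t)\le\delta$. Its regret in each round is at most $(1-\delta)/2$ plus that of $\hat w_n$.

*Phase II: $n_+\le n<n_++k$.* For a sign vector $\vartheta$, let $\varphi_\vartheta(x)$ be $\frac12+\frac mk\langle\vartheta,x\rangle$, clipped to $[0,1]$. Use $e_t=\varphi_{\hat\theta_n}$. Since $q_{n_+}\le\delta/(4m)$,
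$$\mathbb E\|e_t-\varphi_\theta\|_\infty\le\frac mk\,\mathbb E\|\hat\theta_n-\theta\|_1\le2mq_n\le\frac\delta2 .$$
Thus $\Delta(e_t)\le\delta$ by (2).

The policy $\varphi_\theta$ assigns the correct type whenever $Z\langle\theta,X\rangle\ge k/(2m)$, so $L(\varphi_\theta)\le e^{-m^4/8}$. The regret of this phase is at most
$$\sum_{n\ge n_+}2mq_n+ke^{-m^4/8}\le\frac\delta2(2m^2+1)+1\le2m^2 .$$

*Phase III: $n\ge n_++k$.* Use $\hat w_n$. It equals $w^*$ at every context, except on an event of probability at most $kq_kq_{n_+}\le\delta/2$. Again $\Delta(e_t)\le\delta$ by (2).

By Section B.2, the rules $\hat w_n$ contribute total regret at most $1$ across Phases I and III. Adding the three phases proves the upper bound. For fixed $\delta$, both $n_-$ and $n_+$ are asymptotic to $2m^2\log m$, which gives the last claim. ∎

## Appendix C. Proof of Theorem 2

### C.1 Choice of the model

Choose positive integers $S_1<S_2<\cdots$ such that $b_T\ge j$ for all $T\ge S_j$. Put $p_j=2^{-j}/S_j$ for $j\ge2$, and give the remaining probability to $p_1$.

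Next choose integers $0=T_0<T_1<\cdots$ such that, for $j\ge2$, we have $b_T\ge j/p_j$ for all $T>T_{j-1}$. Let $j(T)$ be the index with $T_{j-1}<T\le T_j$, and put $m_j=\max\{32,T_j\}$. Then
$$j(T)\to\infty,\qquad p_{j(T)}b_T\to\infty,\qquad T\le m_{j(T)} .\tag7$$

### C.2 Proof of part (a)

Run the algorithm of Section B.2 separately in each group. Given the sequence of group labels, each group that appears contributes expected regret at most $1$. Hence
$$R_T\le\sum_j\min\{1,Tp_j\}.\tag8$$
If $S_\ell\le T<S_{\ell+1}$, the right side is at most $\ell+\sum_{j>\ell}2^{-j}\le b_T+1$.

### C.3 Proof of part (b)

Fix an algorithm, and let $\nu$ be the uniform product measure on instances. Write $j=j(T)$. Let $L_T(\theta)$ be the error of $\bar e_T$ on a new individual from group $j$, and define
$$G_T(\theta)=2L_T(\theta)+\Delta(\bar e_T)\in[0,3].$$

*Step I: a conditional lower bound.* Fix $\theta^{(l)}$ for all $l\ne j$. Generate the experiment by drawing $T$ independent labeled individuals from group $j$, and using the $t$th of them if $J_t=j$. The group labels, the individuals from other groups, the noise and the algorithm's randomization are then auxiliary randomness in the sense of Proposition 2.

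By (7), that proposition applies to the restriction of $\bar e_T$ to group $j$. Restricting a policy cannot increase its instability. Averaging over $\theta^{(l)}$ for $l>j$, we obtain
$$\mathbb E_\nu\big[G_T\mid\theta^{(1)},\dots,\theta^{(j-1)}\big]\ge1.\tag9$$

*Step II: localization.* Let $B$ be any measurable set of instances, and put $B_j=\nu(B\mid\theta^{(1)},\dots,\theta^{(j-1)})$. By (9),
$$\mathbb E_\nu[\mathbb I_BG_T]\ge\mathbb E_\nu[B_jG_T]-3\,\mathbb E_\nu|\mathbb I_B-B_j|\ge\nu(B)-3\,\mathbb E_\nu|\mathbb I_B-B_j|.$$
The martingale $B_j$ converges to $\mathbb I_B$ in $L_1$, and $j(T)\to\infty$. Thus
$$\liminf_{T\to\infty}\mathbb E_\nu[\mathbb I_BG_T]\ge\nu(B).\tag{10}$$

*Step III: conclusion.* For $c<1$, let $B$ be the set of instances on which $R_T=O(T/b_T)$ and $\limsup_T\Delta(\bar e_T)\le c$. Every group contributes nonnegative regret. Hence on $B$, by (7),
$$L_T\le\frac{R_T}{Tp_{j(T)}}+\exp\big(-m_{j(T)}^4/2\big)\longrightarrow0.$$
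So $\limsup_TG_T\le c$ on $B$, and the reverse Fatou lemma gives $\limsup_T\mathbb E_\nu[\mathbb I_BG_T]\le c\,\nu(B)$. Together with (10), this forces $\nu(B)=0$.

Taking a union over rational $c<1$ proves the dichotomy. Under (S), Proposition 1 excludes its second alternative.

### C.4 Proof of part (c)

Let $N_{j,t}\sim\mathrm{Binomial}(t-1,p_j)$ count the observations from group $j$ before time $t$. The estimate of $\theta^{(j)}$ from Section B.2 is wrong in some coordinate with probability at most
$$m_j^6\,\mathbb E\exp\big(-N_{j,t}/(2m_j^2)\big).$$
For each $j$, this bound does not depend on $\theta$ and decays geometrically in $t$. We can therefore choose nonrandom integers $\ell_t\ge0$, tending to infinity, such that the bounds for $j\le\ell_t$ sum to at most $t^{-2}$.

In groups $j\le\ell_t$, assign the treatment that is optimal under the estimate with probability $1-t^{-1/4}/2$. In the other groups, flip a coin. Let $e_t^\circ$ be the nonrandom policy obtained by replacing the estimates with the true parameters.

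Since $\mathbb P(e_t\ne e_t^\circ)\le t^{-2}$, the Borel–Cantelli lemma shows that almost surely $e_t=e_t^\circ$ for all large $t$. Moreover,
$$\sup_{x,w}\big|\mathbb E[e_t^{-1}(x,w)]-1/e_t^\circ(x,w)\big|\le2t^{1/4}\,t^{-2}.$$
Inverse probabilities are at least $1$, so (S) follows. The regret in round $t$ is at most $t^{-1/4}+t^{-2}+\sum_{j>\ell_t}p_j$, which tends to zero. ∎

## Appendix D. Proof of Theorem 3

### D.1 Condition (S) implies (A)

For each $(x,w)$, the variable $e_t^{-1}-\mathbb Ee_t^{-1}$ has mean zero, so
$$\mathbb E|e_t^{-1}-\mathbb Ee_t^{-1}|=2\,\mathbb E(\mathbb Ee_t^{-1}-e_t^{-1})^+\le2\,\mathbb E[\min\{1,D_t\}]\;\mathbb Ee_t^{-1}.$$
The expression in (A) is therefore at most $2\,\mathbb E\min\{1,D_t\}$, which tends to zero.

### D.2 Asymptotic normality

The variables $\xi_t=h_t(\widehat\Gamma_t-Q)$ are martingale differences. Put $s_t=\mathbb E[\xi_t^2\mid H_{t-1}]$ and $M_T=\sum_{t\le T}\mathbb Es_t$. We use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If $\sum_ts_t/M_T\to1$ in probability and $\sum_t\mathbb E\xi_t^4=o(M_T^2)$, then $\sum_t\xi_t/\sqrt{M_T}\xrightarrow d\mathcal N(0,1)$.

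*Step I: variance convergence.* Write $\sigma^2(x,w)$ for the conditional variance of the outcome, and $d_t=\hat\mu_t-\mu$. Conditioning on $X_t$ gives
$$\mathbb E[(\widehat\Gamma_t-Q)^2\mid H_{t-1}]=\int\Big\{\sum_w\frac{\pi^2(\sigma^2+d_t^2)}{e_t}-\Big(\sum_w\pi d_t\Big)^2\Big\}dP+\operatorname{Var}_P\Big(\sum_w\pi\mu\Big).$$
By Cauchy–Schwarz, $v_t\ge1$ and $(\sum_w\pi d_t)^2\le\sum_w\pi^2d_t^2/e_t$. Hence $s_t$ lies between two positive constants, and $M_T$ has order $T$.

Replacing $d_t$ by $d_\infty=\mu_\infty-\mu$ changes $s_t$ by $O(\|\hat\mu_t-\mu_\infty\|_\infty)$. Thus, for a constant $c_0$, almost surely
$$s_t=\frac{c_t+c_0}{v_t}+o(1),\qquad c_t=\int\sum_w\frac{\pi^2(\sigma^2+d_\infty^2)}{e_t}\,dP.$$
Since $\sigma^2+d_\infty^2$ is bounded, (A) gives $(c_t-\mathbb Ec_t)/\mathbb Ev_t\to0$ and $v_t/\mathbb Ev_t\to1$ in $L_1$. So $s_t$ differs by $o_p(1)$ from the bounded nonrandom sequence $(\mathbb Ec_t+c_0)/\mathbb Ev_t$. Boundedness yields $\mathbb E|s_t-\mathbb Es_t|\to0$, and therefore $\sum_ts_t/M_T\to1$ in $L_1$.

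*Step II: moment decay.* By Assumption 2, for constants $C$ and $C'$,
$$\mathbb E[\xi_t^4\mid H_{t-1}]\le\frac C{v_t^2}\Big(1+\int\sum_w\frac{\pi^4}{e_t^3}\,dP\Big)\le C't^{2\alpha}.$$
Hence $\sum_t\mathbb E\xi_t^4=O(T^{1+2\alpha})=o(M_T^2)$, and the central limit theorem applies. The same bound controls the variance of the martingale $\sum_t(\xi_t^2-s_t)$. Therefore $\sum_t\xi_t^2/M_T\to1$ in probability.

*Step III: studentization.* The sum $\sum_th_t$ is at least a constant times $T^{1-\alpha/2}$, so $\widehat Q_T-Q=\sum_t\xi_t/\sum_th_t=o_p(1)$. Since $h_t\le1$, the triangle inequality gives
$$\bigg|\Big(\sum_th_t^2(\widehat\Gamma_t-\widehat Q_T)^2\Big)^{1/2}-\Big(\sum_t\xi_t^2\Big)^{1/2}\bigg|\le\sqrt T\,|\widehat Q_T-Q|=o_p(\sqrt{M_T}).$$
The studentized statistic is $\sum_t\xi_t$ divided by the first square root in this display. Slutsky's theorem completes the proof of part (a).

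### D.3 Proof of part (b)

Follow the algorithm of Section C.2, but reverse its treatment with probability $\gamma_t=t^{-\alpha}/2$. Types are still revealed, and Assumption 2(b) holds. Since $p_j\le2^{-j}$ for $j\ge2$, the bound (8) is $O(\log T)$. The total regret is at most $O(\log T)+\sum_{t\le T}\gamma_t=O(T^{1-\alpha})$.

The binomial count satisfies $\mathbb E[1/(N_{j,t}+1)]\le1/(tp_j)$. By (6), the rule at time $t$, before reversal, disagrees with $w^*$ at a new context with probability at most
$$\sum_jp_j\,\mathbb E\frac1{N_{j,t}+1}\le\sum_j\min\{p_j,1/t\}=O\Big(\frac{\log t}t\Big).$$

Let $e_t^\circ$ be the nonrandom policy that assigns $w^*$ with probability $1-\gamma_t$. The difference $|e_t^{-1}-1/e_t^\circ|$ is zero where the two rules agree and at most $1/\gamma_t$ elsewhere. Also,
$$\mathbb E|e_t^{-1}-\mathbb Ee_t^{-1}|\le2\,\mathbb E|e_t^{-1}-1/e_t^\circ|.$$
Since $\sum_w\pi^2\le1$ and $v_t\ge1$, the expression in (A) is $O(t^{\alpha-1}\log t)$, which tends to zero. ∎
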